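\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Sharp Convergence Threshold for Shallow Networks\\ on Weakly Interacting Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient flow on one-hidden-layer networks with order $\log n$ neurons, trained with the square loss on $n$ Gaussian inputs in dimension $d$ with random signs as labels. For ReLU networks of this width, global convergence is known when $d\gtrsim n^2$ and has been expected as soon as $d\geq Cn$. We locate the threshold for a ReLU whose corner is rounded on an arbitrarily short fixed interval, with both layers trained from a small mean-field initialization. The threshold is $d=\frac14 n\log n$, so it is not linear. Above it, the loss tends to zero exponentially fast. At $d=\beta n\log n$ with $\frac15\leq\beta<\frac14$, polynomially many examples are deactivated in every neuron and never recover. The loss then converges to about $n^{-4\beta}$, although the Gram matrix of the inputs tends to the identity.
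\end{abstract}

\section{Introduction}

Whether gradient methods fit the training data is one of the most basic questions about a neural network, and for narrow networks it is largely open. Analyses in the lazy regime need a width polynomial in the number $n$ of examples \citep{jacot,oymak}, and mean-field analyses need an infinite width \citep{chizat,mei}.

\citet{dana} found a third route. If the inputs interact weakly, each example keeps an active neuron throughout training, and order $\log n$ neurons suffice. For random inputs in dimension $d$, their argument requires $d\gtrsim n^2$. The Gram matrix is already close to the identity when $d\geq Cn$, and their experiments also point to a linear scaling. They therefore name convergence for $d\geq Cn$ as their main open problem.

We identify an obstruction which the spectrum of the Gram matrix does not see. All the neurons of a given sign drift along a common vector, the sum of the inputs carrying that label. An example which happens to be strongly anti-correlated with this sum loses all of these neurons at once. Such examples appear when $d$ falls below $\frac14n\log n$, and we show that nothing goes wrong earlier. Our contributions are the following.

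\begin{itemize}
\item For $d\geq(\frac14+\varepsilon)n\log n$, gradient flow with order $\log n$ neurons interpolates the data with high probability, at an exponential rate (Theorem~\ref{thm:cv}).
\item For $\frac15n\log n\leq d\leq(\frac14-\varepsilon)n\log n$, it fails to interpolate with high probability, even in infinite time. We also compute the exponent of the limiting loss (Theorem~\ref{thm:fail}).
\item This determines the dimension beyond which global convergence holds, including the leading constant. In particular, no condition $d\geq Cn$ is sufficient (Corollary~\ref{cor}).
\end{itemize}

Our model differs from that of \citet{dana} in two ways. The corner of the ReLU is rounded on an interval of length $\delta$, and the initial pre-activations have a small constant size $\lambda$ instead of $d^{-1/2}$. Both parameters can be arbitrarily small, and the threshold does not depend on the rounding, but they are fixed as $n\to\infty$. The unrounded ReLU is not covered by our proofs.

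\section{Problem Setup}

\paragraph{Notations.} We write $\ip{\cdot}{\cdot}$ for scalar products and $\|\cdot\|$ for Euclidean and operator norms. An event holds with high probability if its probability tends to $1$ as $n\to\infty$.

\paragraph{Data.} The inputs $x_i\sim\mathcal N(0,\frac1dI_d)$ and the labels $y_i\sim\mathcal U(\{-1,1\})$, $1\le i\le n$, are all independent. The Gram matrix is $G_{ik}=\ip{x_i}{x_k}$.

\paragraph{Loss function.} For $\theta=(a_j,w_j)_{1\leq j\leq p}$, the network, the residuals and the loss are
\[
h_\theta(x)=\frac1p\sum_{j=1}^pa_j\sigma(\ip{w_j}{x}),\qquad r_i=y_i-h_\theta(x_i),\qquad L(\theta)=\frac1{2n}\sum_{i=1}^nr_i^2 .
\]
The pre-activations are $z_{ji}=\ip{w_j}{x_i}$.

\begin{assumption}[Rounded ReLU]\label{as:relu}
The activation $\sigma$ is convex and has a Lipschitz second derivative. It vanishes on $(-\infty,0]$, satisfies $\sigma'=1$ on $[\delta,\infty)$, and $\sigma'\geq c_\sigma\min(1,\sigma)^{2/3}$ for some $c_\sigma>0$.
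\end{assumption}

Such a function is uniformly within $\delta$ of the ReLU. An example is given by $\sigma'(z)=3(z/\delta)^2-2(z/\delta)^3$ on $[0,\delta]$.

\paragraph{Initialization.} Independently of each other and of the data, we draw $w_j(0)\sim\mathcal N(0,\lambda^2I_d)$ and $a_j(0)=s_j\sim\mathcal U(\{-1,1\})$.

\paragraph{Gradient flow.} Both layers are trained. For an arbitrary $0<\kappa\leq1/(\lambda^2d)$, we follow
\begin{equation}\label{eq:flow}
\dot w_j=a_j\sum_{i=1}^nr_i\sigma'(z_{ji})x_i,\qquad \dot a_j=\kappa\sum_{i=1}^nr_i\sigma(z_{ji}).
\end{equation}
This is the flow $\dot\theta=-p\nabla L$ of \citet{dana} in convenient units. Indeed, let $A=\kappa^{-1/4}$. The weights $(Aa_j,w_j/A)$, with the activation $\sigma(A\,\cdot)/A$, represent the same function and follow that flow in the time $nt/A^2$. The bound on $\kappa$ reads $A^2\geq\E\|w_j(0)/A\|^2$, which is their norm-asymmetry assumption in mean square. Equality corresponds to balanced layers.

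\paragraph{Dimensions.} We write $d=\beta n\log n$. The quantities $\beta$, $p$ and $\kappa$ may vary with $n$, while $\lambda$ and $\sigma$ are fixed.

\begin{assumption}[Logarithmic width, small initialization]\label{as:scale}
Let $\varepsilon\in(0,\frac1{20})$ and $K>K_0$ be arbitrary. We assume
\[
K_0\log n\leq p\leq K\log n,\qquad 0<\lambda\leq\lambda_0(\varepsilon,K),\qquad 0<\delta\leq\lambda^2,
\]
where the absolute constant $K_0$ and the number $\lambda_0(\varepsilon,K)>0$ are provided by the proofs.
\end{assumption}

\subsection{Related works}

\paragraph{Convergence on high-dimensional data.} Orthogonal inputs were studied by \citet{boursier}, and at logarithmic width by \citet{dana} and \citet{town}. For random isotropic inputs, both \citet{dana} and \citet{lai} assume $d\gtrsim n^2$ and leave moderate dimensions open. When $n\lesssim d$, the analysis of \citet{oymak} for smooth activations needs a width of order $n$. \citet{chatterjee} treats any linearly independent inputs, but with a specially designed initialization. From \citet{dana} we take the principle that a Polyak--\L ojasiewicz (PL) inequality holds along the trajectory as long as every example keeps active neurons.

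\paragraph{Failure of convergence.} \citet{holzmuller} and \citet{flammarion} exhibit low-dimensional or strongly correlated data on which wide ReLU networks do not reach a global minimum. Here the failure occurs on isotropic data with $\|G-I_n\|\to0$. The closest phenomenon we know concerns a convex problem: every example is a support vector of the linear maximum-margin classifier when $d$ exceeds $2n\log n$ \citep{hsu,ardeshir}. There too, the logarithm comes from the largest of $n$ nearly Gaussian interaction terms.

\paragraph{Leave-one-out methods.} Comparing a trajectory with the one obtained by deleting an example is a standard tool in non-convex estimation \citep{ma}. Related high-dimensional descriptions of training over finite horizons are given by \citet{celentano} and \citet{han}. We need to follow the most atypical examples for an infinite time, while their residuals do not decay. For this we combine leave-one-out estimates with the length argument of \citet{loja}.

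\section{Convergence in high dimension}

\subsection{The collective drift}

A typical example behaves as if the inputs were orthogonal and the width infinite. Its residual is close to $y_i\rho(t)$, and a pre-activation started at $u$ is close to $Z_t^\pm(u)$, where $\pm$ is the sign $s_jy_i$. These functions solve
\[
\dot Z^\pm_t(u)=\pm\rho(t)\sigma'(Z^\pm_t(u)),\quad Z_0^\pm(u)=u,\qquad
\rho(t)=1-\tfrac12\E\sigma(Z_t^+(u))+\tfrac12\E\sigma(Z^-_t(u)),
\]
with expectations over $u\sim\mathcal N(0,\lambda^2)$. Define the mean speeds $\varphi=\rho\,\E\sigma'(Z^+)$ and $\psi=\rho\,\E\sigma'(Z^-)$.

\begin{lemma}\label{lem:profile}
If $\delta\leq\lambda^2$ and $\lambda\leq\frac1{10}$, this system has a unique global solution, and
\[
(\tfrac12-\lambda)e^{-t/2}\leq\varphi(t)\leq\tfrac12e^{-t/5},\qquad0\leq\psi(t)\leq\tfrac12e^{-t/5},\qquad\int_0^\infty\psi\leq\frac\lambda2 .
\]
\end{lemma}

The other examples act on example $i$ mainly through two numbers,
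\[
S_i^\pm=\ip{x_i}{m_i^\pm},\qquad\text{where}\quad m_i^\pm=\sum_{k\neq i,\ y_k=\pm1}x_k .
\]
More precisely, Proposition~\ref{prop:regular} will justify the approximation
\begin{equation}\label{eq:informal}
\dot z_{ji}\approx s_jr_i\sigma'(z_{ji})+\varphi(t)S_i^{s_j}-\psi(t)S_i^{-s_j}.
\end{equation}
This explains the constant $\frac14$. The last term has total effect $O(\lambda)$. Early in training, example $i$ pulls its active neurons of the correct sign at speed $1$, while the rest of its class moves them at speed $S_i^{y_i}/2$. The example loses them when $S_i^{y_i}<-2$. Since $S_i^{y_i}$ is nearly Gaussian with variance $n/(2d)$, this has probability about $n^{-4\beta}$.

\subsection{Global convergence above the threshold}

\begin{theorem}\label{thm:cv}
Suppose Assumptions~\ref{as:relu} and~\ref{as:scale}, and let $d\geq(\frac14+\varepsilon)n\log n$. With high probability,
\[
L(\theta_t)\leq2e^{-ct}\qquad\text{for all }t\geq0,
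\]
where $c>0$ is an absolute constant.
\end{theorem}

The dynamics is not a linearization around the initialization. The pre-activations start at size $\lambda$. For a typical example, the positive ones grow to order $1$ when the neuron has the correct sign, and are driven into the corner of the ReLU otherwise.

\subsection{Sketch of Proof}

We show that two properties sustain each other: every example keeps a constant fraction of active neurons, and every residual decays exponentially.

\paragraph{(i).} While they hold, the negative curvature of the loss is integrable in time. Deleting one example therefore changes the trajectory little, uniformly in time.

\paragraph{(ii).} The trajectory without example $i$ is independent of $x_i$. After the two class sums are subtracted, its matrix of neuron velocities has a small operator norm. Gaussian concentration then gives \eqref{eq:informal} for all examples simultaneously, in mean square over the neurons.

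\paragraph{(iii).} If $S_i^{y_i}$ is bounded away from $-2$ from above, a minimum principle for \eqref{eq:informal} recovers both properties with better constants.

\section{Extinction of examples}

We call an example \emph{extinct} at time $t$ if $z_{ji}(t)<0$ for every neuron $j$. It then has prediction $0$ and contributes nothing to the gradient.

\subsection{Failure below the threshold}

\begin{theorem}\label{thm:fail}
Suppose Assumptions~\ref{as:relu} and~\ref{as:scale}, and let $d=\beta n\log n$ with $\frac15\leq\beta\leq\frac14-\varepsilon$. With high probability, there are at least $n^{1-4\beta-\varepsilon}$ examples which are extinct at all times $t\geq1$. Moreover, $\theta_t$ converges and
\[
n^{-4\beta-\varepsilon}\leq\lim_{t\to\infty}L(\theta_t)\leq n^{-4\beta+\varepsilon}.
\]
\end{theorem}

The inputs are linearly independent, so interpolating networks exist. Also, every example starts with a constant fraction of correctly activated neurons. The extinct examples are thus produced by training itself.

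\begin{corollary}\label{cor}
Under Assumptions~\ref{as:relu} and~\ref{as:scale}, let $d^*(n)$ be the smallest integer such that, in every dimension $d\geq d^*(n)$, the loss tends to $0$ with probability at least $\frac12$. Then
\[
\limsup_{n\to\infty}\left|\frac{d^*(n)}{n\log n}-\frac14\right|\leq\varepsilon .
\]
In particular, there is no constant $C$ for which $d\geq Cn$ guarantees global convergence.
\end{corollary}

This follows directly from the two theorems, which hold along arbitrary sequences of dimensions. The restriction $\beta\geq\frac15$ comes from our proof, and we make no claim in smaller dimension. In particular, we do not contradict the convergence observed by \citet{dana} at $d=100$ and $n\approx30d$, since success need not be monotone in $n$.

\subsection{Sketch of Proof}

The difficulty is to show that extinct examples stay extinct. Borderline examples may be fitted arbitrarily late, and each of them then sets the network in motion again.

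\paragraph{(i).} We remove the set $B$ of examples whose value $S_i^{y_i}$ is near or below $-2$. The proof of Theorem~\ref{thm:cv} applies to the remaining ones. The linear response of this reference flow couples an example of $B$ to any other example with strength about $n^{-1/2}$.

\paragraph{(ii).} After a time of order $\log n$, the true flow has $nL$ of order at most $|B|$, up to logarithms. Its gradient can only be small when $2nL$ is close to an integer. This bounds the length of the whole remaining trajectory by about $|B|^{7/6}$.

\paragraph{(iii).} Consequently, each example of $B$ feels only its own gradient and the reference flow, up to an error of about $|B|^{7/3}n^{-1/2}$ at all times. Many of these examples are pushed a constant distance into the inactive region, and they cannot return.

\section{Conclusion}

For rounded ReLU networks of logarithmic width on Gaussian data, the convergence threshold is $\frac14n\log n$. It is set by the single example most opposed to the sum of its class, and good conditioning of the inputs is not enough to guarantee interpolation.

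\paragraph{Future Directions.} Our stability constants grow exponentially in $1/\delta$, so the unrounded ReLU needs a different argument. The same is true of initializations whose norm does not grow with $d$. It also remains to extend Theorem~\ref{thm:fail} below $\beta=\frac15$, and to understand whether convergence returns when $n$ exceeds $d$.

\appendix
\section*{Organization of the Appendix}

Appendix~\ref{app:profile} proves Lemma~\ref{lem:profile}. Appendix~\ref{app:prelim} sets up notation and collects properties of the random data. Appendices~\ref{app:cv} and~\ref{app:fail} prove the two theorems.

Besides elementary tail bounds, we use two standard Gaussian facts \citep{vershynin}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The singular values of a standard Gaussian $d\times n$ matrix lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.

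\section{Proofs}

\subsection{Lemma \ref{lem:profile}}\label{app:profile}

\begin{proof}
The system is a locally Lipschitz differential equation for the bounded functions $u\mapsto Z_t^\pm(u)-u$. We have $\rho(0)=1$ and
\[
\dot\rho=-\tfrac12\rho\,\E\big[\sigma'(Z^+)^2+\sigma'(Z^-)^2\big].
\]
Hence $0<\rho\leq1$ and the solution is global. Points $u\leq0$ do not move, so $\E\sigma'(Z^\pm)\leq\frac12$. Since $Z^+$ is nondecreasing in time,
\[
\E\sigma'(Z^+)\geq\E\sigma'(Z^+)^2\geq\mathbb P(u\geq\delta)\geq\tfrac12-\lambda .
\]
This gives $e^{-t/2}\leq\rho\leq e^{-t/5}$ and the pointwise bounds. Finally, $Z^-_t(u)\geq0$ when $u\geq0$, so $\int_0^t\psi=\E[u-Z^-_t(u)]\leq\E u_+\leq\lambda/2$.
\end{proof}

\subsection{Preliminaries}\label{app:prelim}

\paragraph{Conventions.} Let $Q$ be the standard Gaussian tail function, and set
\[
\gamma=\min(\tfrac\varepsilon6,\tfrac1{300}),\qquad\eta=\tfrac{\gamma^2}{20},\qquad\mu=\tfrac{Q(4)}8,\qquad\nu=\tfrac\mu8,\qquad\alpha=\tfrac nd .
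\]
We require $\lambda_0\leq\eta/2$. One more condition on $\lambda_0$ appears in Lemma~\ref{lem:count}. We assume that $\beta$ is in the range of one of the two theorems. Thus
\[
\alpha\log n\leq5,\qquad\alpha\sqrt p\to0,\qquad n\kappa\leq\alpha/\lambda^2 .
\]
Constants $C,c>0$ may depend on $\varepsilon,K,\lambda,\sigma$. Terms $o(\cdot)$ are bounded by deterministic sequences, uniformly in all indices and times. We write $a\lesssim b$ for $a\leq C(\log n)^Cb$. We condition on the labels and on the signs $s_j$, and assume that each family takes the value $1$ with frequency $\frac12+o(1)$, as holds with high probability.

\paragraph{Geometry.} We equip the parameter space with the Hilbert norm
\[
\|\theta\|^2=\frac1p\sum_j\big(a_j^2/\kappa+\|w_j\|^2\big).
\]
Then \eqref{eq:flow} is the gradient flow of $F=nL\geq0$, and it exists for all times. For a family $f=(f_j)_{j\leq p}$ of scalars or pairs, we use the normalized norm $|f|^2=\frac1p\sum_j\|f_j\|^2$. Gradients and adjoints refer to these norms.

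Let $z_k=(z_{jk})_j$, and define
\[
\pi_k\theta=(a,z_k),\qquad\text{with adjoint}\qquad\pi_k^*(f^a,f^z)=(\kappa f^a_j,f^z_jx_k)_j .
\]
Thus $\pi_k\pi_l^*=\operatorname{diag}(\kappa,G_{kl})$ and $\|\pi_k^*(f,0)\|=\sqrt\kappa\,|f|$. The prediction on example $k$ is $h_k=H(\pi_k\theta)$, where $H(a,z)=\frac1p\sum_ja_j\sigma(z_j)$. Put
\[
g_k=\nabla H(\pi_k\theta)=\big(\sigma(z_{jk}),a_j\sigma'(z_{jk})\big)_j,\qquad v_k=r_kg_k^z=\big(r_ka_j\sigma'(z_{jk})\big)_j .
\]
Then $\dot\theta=\sum_k\pi_k^*(r_kg_k)$ and $\dot w_j=\sum_kv_{jk}x_k$. We have $|\nabla H(\zeta)-\nabla H(\zeta')|\leq C|\zeta-\zeta'|$ as soon as one of the two points satisfies $\max_j|a_j|\leq2$.

\paragraph{Typical data.} We split the examples into
\[
I=\{i:S_i^{y_i}\geq-2(1-\gamma)\},\qquad B=\{1,\dots,n\}\setminus I .
\]
For a large enough absolute constant $K_0$, the following hold with high probability.
\begin{enumerate}
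\item[(E1)] $\|G-I_n\|\leq3\sqrt\alpha$, and $|G_{ik}|\leq Cn^{-1/2}$ for $i\neq k$.
\item[(E2)] For all $i$, $|z_i(0)|\leq2\lambda$, and at least $2\mu p$ neurons have $s_j=y_i$ and $z_{ji}(0)\geq4\lambda$.
\item[(E3)] For all $i$, $|S_i^\pm|\leq3$ and $|S_i^{y_i}+2(1-\gamma)|\geq n^{-1/3}$.
\item[(E4)] In the range of Theorem~\ref{thm:cv}, $B$ is empty. In the range of Theorem~\ref{thm:fail}, $|B|\leq N:=n^{1-4\beta+3\gamma}\leq n^{0.21}$.
\end{enumerate}
Property (E1) follows from the Gaussian facts above. Given $x_i$ with $\|x_i\|=1+o(1)$, the $z_{ji}(0)$ are independent, so (E2) follows from Chernoff bounds. Given such an $x_i$, the variable $S_i^\pm$ is centered Gaussian with variance $(1+o(1))/(2\beta\log n)$. Its tail and its density at a fixed distance $s>0$ from the origin are $n^{-\beta s^2(1+o(1))}$. Union bounds and Markov's inequality give (E3) and (E4).

From (E1) we obtain $\sum_{k\neq i}G_{ik}^2\leq9\alpha$, as well as
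\begin{equation}\label{eq:frame}
\sum_k|\pi_k\theta|^2\leq2\|\theta\|^2,\qquad(1-o(1))\sum_k|f_k^z|^2\leq\Big\|\sum_k\pi_k^*f_k\Big\|^2\leq2\sum_k|f_k|^2 .
\end{equation}

We also need independent copies of the limiting dynamics. Let $(u_{jk})_k=G^{-1/2}(z_{jk}(0))_k$. The $u_{jk}$ are independent $\mathcal N(0,\lambda^2)$ variables. Set
\[
\bar z_{jk}(t)=Z_t^{s_jy_k}(u_{jk}),\qquad\bar v_{jk}=\dot{\bar z}_{jk}=s_jy_k\rho\,\sigma'(\bar z_{jk}).
\]
The mean $M_{jk}=\E\bar v_{jk}$ equals $\varphi$ if $y_k=s_j$, and $-\psi$ otherwise. If $t_n\to\infty$ slowly enough, the following also holds with high probability.
\begin{enumerate}
\item[(E5)] $\max_j\sum_ku_{jk}^2\leq n$ and, for all $t\leq t_n$,
\[
\|\bar v-M\|=o(\sqrt{np}),\qquad\max_{j,\pm}\Big|\sum_{y_k=\pm1}(\bar v-M)_{jk}\Big|=o(n),\qquad\sum_k\big(H(s,\bar z_k)-y_k(1-\rho)\big)^2=o(n).
\]
\end{enumerate}
Indeed, at a fixed time, $W=\bar v-M$ has independent centered entries bounded by $1$. Hence $\E\|W\|^4\leq\E\|WW^T\|_F^2\leq pn^2+p^2n=o(n^2p^2)$. The other claims follow from second moments, because $p\to\infty$ and $p/n\to0$. Lipschitz continuity in time extends the bounds to any fixed interval, and a diagonal argument gives $t_n$.

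From now on we work on the event where (E1)--(E5) hold.

\subsection{Theorem \ref{thm:cv}}\label{app:cv}

For a set $P$ of examples, let $\theta^P$ be the gradient flow of $F_P=\frac12\sum_{k\in P}r_k^2$ started at $\theta_0$. In this subsection, unmarked quantities refer to $\theta^I$. We write $r=(r_k)_{k\in I}$, and we set $v_k=0$ for $k\in B$. We call the flow \emph{regular} on $[0,\tau]$ if
\begin{equation}\label{eq:regular}
|\sigma'(z_k)|^2\geq\mu\quad\text{and}\quad|r_k|+|\dot z_k|\leq\tfrac3\nu e^{-\nu t}\qquad\text{for all }k\in I,\ t\leq\tau .
\end{equation}
Let $J_t\vartheta=(\ip{g_k}{\pi_k\vartheta})_{k\in I}$ be the Jacobian, and let $R=v-M\in\R^{p\times n}$.

\begin{lemma}\label{lem:bulk}
Suppose that $\theta^I$ is regular on $[0,\tau]$. On this interval, $|z_k|+|g_k|\leq C$ for $k\in I$, and
\begin{equation}\label{eq:basic}
\max_j|\dot a_j|\leq o(1)e^{-\nu t},\qquad J_tJ_t^*\succeq6\nu,\qquad\|r\|\leq2\sqrt n\,e^{-6\nu t}.
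\end{equation}
Moreover,
\begin{equation}\label{eq:R}
\max_j\|R_{j\cdot}\|\leq4\sqrt n\,e^{-2\nu t},\qquad\|R\|\leq o(\sqrt{np})e^{-\nu t},\qquad\max_{j,\pm}\Big|\sum_{y_k=\pm1}R_{jk}\Big|\leq o(n)e^{-\nu t}.
\end{equation}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:regular} gives $|z_k|\leq C$. Hence $|\dot a_j|\leq C\kappa n\sqrt p\,e^{-\nu t}=o(1)e^{-\nu t}$, so that $a_j=s_j+o(1)$ and $|g_k|\leq C$. By \eqref{eq:frame}, $J_tJ_t^*\succeq(1-o(1))\mu\geq6\nu$. Since $\dot r=-J_tJ_t^*r$ and $|r_k(0)|\leq2$, this proves \eqref{eq:basic}. The first bound in \eqref{eq:R} follows, using Lemma~\ref{lem:profile}. It implies the other two for $t\geq t_n$.

For $t\leq t_n$, let $\chi(t)=n^{-1/2}\max_j\|z_{j\cdot}-\bar z_{j\cdot}\|$. We have $\chi(0)=o(1)$ by (E1) and (E5). The last bound of (E5) gives
\[
\Big(\sum_{k\in I}(r_k-y_k\rho)^2\Big)^{1/2}\leq\sqrt n\,(\chi+o(1)).
\]
As $\sigma'$ is Lipschitz and $|B|=o(n)$, it follows that $\|v_{j\cdot}-\bar v_{j\cdot}\|\leq C\sqrt n(\chi+o(1))$. Now $\dot z_{j\cdot}=Gv_{j\cdot}$ and $\|G-I_n\|=o(1)$. Gr\"onwall's lemma gives $\chi=o(1)$ on $[0,t_n]$, after slowing down $t_n$ if necessary. Thus $\max_j\|v_{j\cdot}-\bar v_{j\cdot}\|=o(\sqrt n)$. Together with (E5), this proves \eqref{eq:R}; the factor $e^{\nu t_n}$ is absorbed by slowing down $t_n$ once more.
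\end{proof}

\begin{lemma}\label{lem:loo}
Suppose that $\theta^I$ is regular on $[0,\tau]$. Let $i\in I$, and let primes refer to $\theta^{I\setminus\{i\}}$. For $t\leq\tau$,
\[
\Big(\sum_{k\in I\setminus\{i\}}|v_k-v_k'|^2\Big)^{1/2}\leq C\sqrt\alpha\,e^{-\nu t}.
\]
\end{lemma}

\begin{proof}
Write $\zeta_k=\pi_k\theta^I$ and $f_k=r_kg_k$. Let $\Delta$ denote the difference between an unprimed and a primed quantity, and take $\ell_2$ norms over $k\in I\setminus\{i\}$. We have
\[
\Delta\dot\zeta_k=\sum_{l\in I\setminus\{i\}}\pi_k\pi_l^*\Delta f_l+\pi_k\pi_i^*f_i .
\]
The last term has $\ell_2$ norm at most $C\sqrt\alpha e^{-\nu t}$, since $\sum_{k\neq i}\|\pi_k\pi_i^*\|^2\leq n\kappa^2+9\alpha\leq C\alpha$. Put $\xi(t)=\sqrt\alpha+\int_0^t\|\Delta f\|$. By \eqref{eq:frame}, $\|\Delta\zeta\|+\|\Delta g\|\leq C\xi$.

As long as $\xi\leq\alpha^{1/4}$, we have $|g_k'|\leq C$, and the matrix $\mathcal K'=(\ip{g_k'}{\pi_k\pi_l^*g_l'})_{k,l}$ satisfies $\mathcal K'\succeq6\nu$. We use the identities
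\[
\Delta f_k=(\Delta r_k)g_k'+r_k\Delta g_k,\qquad\Delta\dot r_k=-\ip{g_k'}{\Delta\dot\zeta_k}-\ip{\Delta g_k}{\dot\zeta_k}.
\]
Since $|r_k|+|\dot\zeta_k|\leq Ce^{-\nu t}$, they give $\|\Delta\dot r+\mathcal K'\Delta r\|\leq Ce^{-\nu t}\xi$. As $\Delta r(0)=0$ and $\xi$ is nondecreasing, $\|\Delta r\|\leq Ce^{-\nu t}\xi$. Hence
\[
\dot\xi=\|\Delta f\|\leq Ce^{-\nu t}\xi ,
\]
and so $\xi\leq C\sqrt\alpha$. The level $\alpha^{1/4}$ is therefore never reached, and the last display proves the lemma.
\end{proof}

The set $I$ depends on all the inputs, so some care is needed to obtain independence. Let $I_i$ be defined like $I$, but from the sample with example $i$ deleted. By (E1) and the gap in (E3), we have $I_i=I\setminus\{i\}$ for every $i$. By construction, the flow $\theta^{(i)}=\theta^{I_i}$ is independent of $x_i$. So is the $p\times d$ matrix $V^i(t)$ with rows
\[
V^i_j=\dot w_j^{(i)}-\varphi\,m_i^{s_j}+\psi\,m_i^{-s_j}.
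\]
Note that $\theta^{(i)}=\theta^I$ when $i\in B$.

\begin{proposition}\label{prop:regular}
With high probability, $\theta^I$ is regular on $[0,\infty)$. Moreover, for all $i\leq n$ and $t\geq0$,
\begin{equation}\label{eq:drift}
\dot z_{ji}=\mathbf 1_{i\in I}\,s_jr_i\sigma'(z_{ji})+\varphi S_i^{s_j}-\psi S_i^{-s_j}+e_{ji},\qquad|e_i|\leq o(1)e^{-\nu t},
\end{equation}
where $e_i=(e_{ji})_j$, and
\begin{equation}\label{eq:V}
\max_j\|V_j^i\|\leq5\sqrt n\,e^{-\nu t},\qquad\|V^i\|\leq o(\sqrt{np})e^{-\nu t},\qquad\max_{j,\pm}|\ip{V^i_j}{m_i^\pm}|\leq o(n)e^{-\nu t}.
\end{equation}
\end{proposition}

\begin{proof}
Let $T_0=\nu^{-1}\log n$. By Gaussian concentration in $x_i$, with high probability
\begin{equation}\label{eq:gauss}
|V^i(t)x_i|\leq\frac{\|V^i(t)\|_F+5\sqrt{\log n}\,\|V^i(t)\|}{\sqrt{pd}}
\end{equation}
for all $i$ and all $t\in n^{-2}\mathbb N\cap[0,T_0]$. The rest of the proof is deterministic. We suppose that the flow is regular on a bounded interval $[0,\tau]$, and we improve both inequalities in \eqref{eq:regular}.

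\medskip\noindent\textbf{(i) The drift.} We have
\[
V_j^i=\sum_{k\neq i}(R_{jk}+v'_{jk}-v_{jk})x_k ,
\]
where $v'-v$ is bounded by Lemma~\ref{lem:loo} if $i\in I$ and vanishes if $i\in B$. Thus \eqref{eq:R} and (E1) give \eqref{eq:V} on $[0,\tau]$. Next, the equation $\dot z_{j\cdot}=Gv_{j\cdot}$ reads
\[
\dot z_{ji}=G_{ii}v_{ji}+\varphi S_i^{s_j}-\psi S_i^{-s_j}+\tilde e_{ji},\qquad\tilde e_{ji}=\sum_{k\neq i}G_{ik}R_{jk}.
\]
Since $G_{ii}a_j=s_j+o(1)$, it suffices to bound $\tilde e_i$.

Lemma~\ref{lem:loo} gives $|\tilde e_i-V^ix_i|\leq C\alpha e^{-\nu t}$. At the grid times, \eqref{eq:gauss}, \eqref{eq:V} and $\alpha\log n\leq5$ then give $|\tilde e_i|\leq o(1)e^{-\nu t}$. Regularity implies $|\dot v_k|\leq C$, and $\varphi,\psi$ are Lipschitz, so $\tilde e_i$ is $C\sqrt n$-Lipschitz in time. As $e^{-\nu t}\geq1/n$ for $t\leq T_0$, the bound extends to all $t\leq\min(\tau,T_0)$. For $t\geq T_0$, it follows directly from $|\tilde e_i|\leq12\sqrt{\alpha n}\,e^{-2\nu t}$. This proves \eqref{eq:drift} on $[0,\tau]$.

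\medskip\noindent\textbf{(ii) Active neurons persist.} Fix $i\in I$, and assume by symmetry that $y_i=1$. Put
\[
U(t)=\int_0^t(r_i+\varphi S_i^+),\qquad E_j=\int_0^\tau|e_{ji}-\psi S_i^-| .
\]
We have $E_j\leq\frac32\lambda+\int_0^\tau|e_{ji}|$. Hence $|E|\leq2\lambda$, and $E_j\leq2\lambda$ for all but $o(p)$ neurons. If $s_j=1$, then on any interval where $z_{ji}\geq\delta$, the increments of $z_{ji}$ and of $U$ differ by at most $E_j$.

We claim that $U\geq0$. Otherwise $U$ attains its minimum over $[0,\tau]$ at some $t>0$, where $\dot U(t)\leq0$. Consider a neuron with $s_j=1$. If $z_{ji}(t)>\delta$, go back to the start of its current excursion above $\delta$. Since $U$ has not increased from that time to $t$, we get in all cases
\[
z_{ji}(t)\leq\max(z_{ji}(0),\delta)+E_j .
\]
The neurons with $s_j=-1$ contribute nonpositively to $h_i$. Thus $h_i(t)\leq6\lambda$, and
\[
\dot U(t)\geq1-6\lambda-(1-\gamma)>0,
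\]
a contradiction. It follows that a neuron with $s_j=1$, $z_{ji}(0)\geq4\lambda$ and $E_j\leq2\lambda$ keeps $z_{ji}\geq2\lambda>\delta$. By (E2), $|\sigma'(z_i)|^2\geq2\mu-o(1)$.

\medskip\noindent\textbf{(iii) Each residual decays.} By \eqref{eq:drift}, \eqref{eq:basic}, (E3) and Lemma~\ref{lem:profile},
\[
|\dot r_i+k_ir_i|\leq4e^{-\nu t},\qquad\text{where}\quad k_i=\frac1p\sum_ja_js_j\sigma'(z_{ji})^2\geq\mu=8\nu .
\]
Hence $|r_i|\leq(2+\frac1\nu)e^{-\nu t}$. Also $|\dot z_i|\leq|r_i|+4e^{-\nu t}$. The sum of the two is at most $(8+\frac2\nu)e^{-\nu t}<\frac3\nu e^{-\nu t}$.

\medskip
At $t=0$, the conclusions of Lemmas~\ref{lem:bulk} and~\ref{lem:loo} need only (E1)--(E5), since $v_k(0)=v_k'(0)$. Steps (i)--(iii) thus show that \eqref{eq:regular} holds strictly at time $0$. They also show that it holds strictly at the end of any interval of regularity. By continuity, it holds forever.
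\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cv}]
By (E4), $I$ contains every example, so $\theta^I$ is the flow \eqref{eq:flow}. Proposition~\ref{prop:regular} and \eqref{eq:basic} give $L(\theta_t)\leq2e^{-12\nu t}$.
\end{proof}

\subsection{Theorem \ref{thm:fail}}\label{app:fail}

We now take $\frac15\leq\beta\leq\frac14-\varepsilon$ and work on the event of Proposition~\ref{prop:regular}. Unmarked quantities refer again to the flow on all $n$ examples. Set
\[
T=10\nu^{-1}\log n,\qquad\theta^\circ_t=\theta^I_{\min(t,T)},\qquad\Delta=\theta-\theta^\circ .
\]
A circle marks quantities evaluated at $\theta^\circ$, and $J$ is the Jacobian $J_T$ of the previous subsection. By \eqref{eq:drift}, $|z_k^\circ|\leq C$ for every $k\leq n$. In particular,
\begin{equation}\label{eq:hlip}
|h_k-h_k^\circ|\leq C|\pi_k\Delta|\qquad\text{whenever }\max_j|a_j|\leq2 .
\end{equation}
At any point with $\max_j|a_j|\leq2$, the bound on $\nabla^2H$ and \eqref{eq:frame} give
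\begin{equation}\label{eq:hess}
\nabla^2F_I\succeq-C\max_{k\in I}|r_k| .
\end{equation}

Let $\mathcal H(t)=\nabla^2F_I(\theta^\circ_t)$ for $t\leq T$, and $\mathcal H(t)=J^*J$ for $t>T$. Define the propagator by $\partial_t\Phi(t,s)=-\mathcal H(t)\Phi(t,s)$ and $\Phi(s,s)=\mathrm{Id}$. We have $\|\mathcal H\|\leq C$ and $\mathcal H(t)\succeq-Ce^{-\nu t}$. Therefore $\|\Phi(t,s)\|\leq C$ for all $s\leq t$.

\begin{lemma}\label{lem:response}
With high probability, for all $l\in B$, all $k\neq l$ and all $0\leq s\leq t$,
\[
\|\pi_k\Phi(t,s)\pi_l^*\|+\|\pi_l\Phi(t,s)\pi_k^*\|\lesssim n^{-1/2},\qquad\|\pi_l(\Phi(t,s)-\mathrm{Id})\pi_l^*\|\leq C\alpha .
\]
\end{lemma}

\begin{proof}
For every $l\leq n$, build $\Phi^{(l)}$ in the same way from $\theta^{(l)}$ and $I_l$. It is independent of $x_l$, and equals $\Phi$ when $l\in B$. If $\vartheta$ is independent of $x_l$, then with probability at least $1-n^{-10}$,
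\[
|\pi_l\vartheta|^2\leq\Big(\kappa+C\frac{\log n}d\Big)\|\vartheta\|^2\leq\frac Cn\|\vartheta\|^2 .
\]
Apply this to $\Phi^{(l)}(t,s)\pi_k^*f$ and $\Phi^{(l)}(t,s)^*\pi_k^*f$. Here $k\neq l$, the vector $f$ ranges over an orthonormal basis of $\R^{2p}$, and $(t,s)$ ranges over a grid of mesh $1/n$ in $[0,2T]^2$. A union bound proves the first claim on the grid.

Every $\Phi(t,s)$ is within $C/n$ of a value on the grid. Indeed, $\Phi$ is $C$-Lipschitz in each variable. For $s\geq T$ we have $\Phi(t,s)=\Phi(T+t-s,T)$. For $s\leq T$ and $t\geq2T$ we have $\|\Phi(t,s)-\Phi(2T,s)\|\leq Ce^{-6\nu T}$, because the nonzero eigenvalues of $J^*J$ are at least $6\nu$. This proves the first claim.

For the second, let $\Pi$ be the orthogonal projection onto the parameters whose $w_j$ all lie in the span of $(x_k)_{k\in I}$. Since $\mathcal H=\Pi\mathcal H\Pi$, we have $\Phi-\mathrm{Id}=\Pi(\Phi-\mathrm{Id})\Pi$. Finally, $\|\Pi\pi_l^*\|^2\leq\kappa+2\sum_{k\in I}G_{kl}^2\leq C\alpha$.
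\end{proof}

The next proposition shows that the examples of $B$ never affect each other appreciably.

\begin{proposition}\label{prop:decouple}
With high probability, $F(\theta_T)\lesssim N$ and $\theta_t$ converges. Moreover, for all $t\geq0$ we have $\max_j|a_j-s_j|=o(1)$ and, for all $i\in B$,
\begin{equation}\label{eq:decouple}
\Big|z_i(t)-z_i^\circ(t)-G_{ii}\int_0^tv_i\Big|\leq C\alpha\int_0^t|v_i|+n^{-1/200}.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{(i) Up to time $T$.} Let $[0,\tau]\subset[0,T]$ be the largest interval on which
\begin{equation}\label{eq:boot}
\|\Delta\|\leq n^{1/5},\qquad\max_{k\in I}|\pi_k\Delta|\leq n^{-1/10}.
\end{equation}
There, $\max_j|a_j-a_j^\circ|\leq\sqrt{p\kappa}\,\|\Delta\|=o(1)$. For $l\in B$,
\[
\ip{g_l}{\pi_l\Delta}=\frac1p\sum_j\sigma(z_{jl})(a_j-a_j^\circ)+\frac1p\sum_ja_j\sigma'(z_{jl})(z_{jl}-z^\circ_{jl})=h_l+O(1).
\]
Indeed, the first sum is at most $C(1+\|\Delta\|)\sqrt\kappa\|\Delta\|=o(1)$ in absolute value. For the second we use $|z\sigma'(z)-\sigma(z)|\leq\delta$ and $|z_l^\circ|\leq C$. Since $h_l=y_l-r_l$, we get $r_l\ip{g_l}{\pi_l\Delta}\leq C-r_l^2/2$.

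Now
\[
\dot\Delta=-\big(\nabla F_I(\theta)-\nabla F_I(\theta^\circ)\big)+\sum_{l\in B}\pi_l^*(r_lg_l).
\]
Applying \eqref{eq:hess} on the segment from $\theta^\circ$ to $\theta$ yields
\[
\frac12\frac d{dt}\|\Delta\|^2\leq C(e^{-\nu t}+n^{-1/10})\|\Delta\|^2+CN-\frac12\sum_{l\in B}r_l^2 .
\]
By Gr\"onwall's lemma,
\begin{equation}\label{eq:energy}
\sup_{[0,\tau]}\|\Delta\|^2+\int_0^\tau\sum_{l\in B}r_l^2\lesssim N .
\end{equation}

Write $\Delta=\Delta_1+\Delta_2$, where
\[
\Delta_1(t)=\int_0^t\Phi(t,s)\sum_{l\in B}\pi_l^*(0,v_l(s))\,ds .
\]
Since $|v_l|\leq2|r_l|$, \eqref{eq:energy} and the Cauchy--Schwarz inequality give $\|\Delta_1\|\lesssim\sqrt N$ and $\int_0^\tau\sum_{l\in B}|v_l|\lesssim N$. By Lemma~\ref{lem:response},
\[
\max_{k\in I}|\pi_k\Delta_1|\lesssim Nn^{-1/2}.
\]
The remainder solves
\[
\dot\Delta_2=-\mathcal H\Delta_2+\sum_{l\in B}\pi_l^*(r_l\sigma(z_l),0)+\sum_{k\in I}\pi_k^*f_k ,
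\]
where $f_k$ is the remainder of the first-order Taylor expansion of $r_kg_k$ at $\pi_k\theta^\circ$.

The first sum has norm at most $\sqrt\kappa\sum_{l\in B}|r_l||z_l|$, whose integral is $\lesssim Nn^{-1/2}$ by \eqref{eq:energy}. Since $\sigma''$ is Lipschitz, $|f_k|\leq C\sqrt p\,|\pi_k\Delta|^2$. By \eqref{eq:frame}, the norm of the second sum is
\[
\lesssim\Big(\sum_{k\in I}|\pi_k\Delta|^4\Big)^{1/2}\lesssim\|\Delta_1\|\max_{k\in I}|\pi_k\Delta_1|+\|\Delta_2\|^2 .
\]
Duhamel's formula gives $\|\Delta_2(t)\|\lesssim N^{3/2}n^{-1/2}+\sup_{[0,t]}\|\Delta_2\|^2$. Since $N\leq n^{0.21}$ and $\Delta_2(0)=0$, continuity yields $\|\Delta_2\|\leq n^{-0.18}$.

Both inequalities in \eqref{eq:boot} are therefore strict, and $\tau=T$. By \eqref{eq:hlip} and \eqref{eq:energy}, $F(\theta_T)\lesssim N$.

\medskip\noindent\textbf{(ii) The remaining trajectory is short.} Let $t\geq T$, and suppose for now that $\max_j|a_j-s_j|\leq\frac12$. Then $|h_k|\leq\frac32\max_j\sigma(z_{jk})$, so Assumption~\ref{as:relu} gives
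\begin{equation}\label{eq:edge}
|r_k|\min(1,|h_k|)^{2/3}\lesssim|v_k| .
\end{equation}
Let $D=\{k:|h_k|<\frac12\}$, a set which depends on time. For $k\in D$ we have $|r_k|\geq\frac12$ and $|r_k^2-1|\leq3|h_k|$. Thus $|D|\leq8F\lesssim N$, and
\[
\omega:=\operatorname{dist}(2F,\mathbb Z)\leq\sum_{k\notin D}r_k^2+3\sum_{k\in D}|h_k| .
\]
One of the two terms on the right is at least $\omega/2$. Using $\omega\leq\frac12$, H\"older's inequality, \eqref{eq:edge} and \eqref{eq:frame}, we find
\[
N^{-1/3}\omega^{4/3}\lesssim\sum_{k\notin D}r_k^2+\sum_{k\in D}|h_k|^{4/3}\lesssim\sum_k|v_k|^2\leq2\|\dot\theta\|^2 .
\]
Since $\dot F=-\|\dot\theta\|^2$, a change of variables gives
\begin{equation}\label{eq:length}
\int_T^t\|\dot\theta\|\lesssim N^{1/6}\int_0^{F(\theta_T)}\operatorname{dist}(2u,\mathbb Z)^{-2/3}\,du\lesssim N^{7/6}.
\end{equation}
Hence $\|\Delta\|\lesssim N^{7/6}$ and $\max_j|a_j-a_j^\circ|\leq\sqrt{p\kappa}\,\|\Delta\|=o(1)$. The assumption on the $a_j$ therefore never fails. So \eqref{eq:length} holds for all $t\geq T$, and $\theta_t$ converges.

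\medskip\noindent\textbf{(iii) Linear response for all times.} For $t\geq T$, put $\tilde r_k=r_k\mathbf 1_{k\in I\setminus D}$ and $f_k=r_kg_k-\tilde r_kg_k^\circ$ for all $k\leq n$. For $k\in I$, put $q_k=\tilde r_k+(J\Delta)_k$. We then have the exact identity
\[
\dot\Delta=-J^*J\Delta+J^*q+\sum_{k\leq n}\pi_k^*f_k .
\]
We claim that
\begin{equation}\label{eq:errors}
|q_k|\leq n^{-9}+C|\pi_k\Delta|^2,\qquad|f_k|\lesssim|v_k|\big(|\pi_k\Delta|+\mathbf 1_{k\in B}\big).
\end{equation}
For $k\in I\setminus D$, the first bound is Taylor's formula together with $|r_k^\circ|\leq Cn^{-10}$. The second follows from $|f_k|\leq C|r_k||\pi_k\Delta|$ and \eqref{eq:edge}.

For the other $k$ we have $f_k=r_kg_k$. Convexity gives $\sigma(z)\leq z\sigma'(z)$, so
\[
|f_k|\leq\big(1+2\max_j|z_{jk}|\big)|v_k|\lesssim(1+|\pi_k\Delta|)|v_k| .
\]
This settles $k\in B$. If $k\in I\cap D$, then $|\pi_k\Delta|\geq c$ by \eqref{eq:hlip}, and $|q_k|\leq C|\pi_k\Delta|$. Both bounds in \eqref{eq:errors} follow in this case too.

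By \eqref{eq:errors}, \eqref{eq:length} and the Cauchy--Schwarz inequality,
\[
\sup_{t\geq T}\sum_{k\in I}|q_k|+\int_T^\infty\sum_{k\leq n}|f_k|\lesssim N^{7/3}\leq n^{0.49}.
\]
Fix $i\in B$, and apply $\pi_i$ to Duhamel's formula
\[
\Delta(t)=\Phi(t,T)\Delta_2(T)+\int_0^T\Phi(t,s)\sum_{l\in B}\pi_l^*(0,v_l)\,ds+\int_T^t\Phi(t,s)\Big(J^*q+\sum_k\pi_k^*f_k\Big)ds .
\]
We bound the terms one by one.
\begin{itemize}
\item The first term is $O(n^{-0.18})$.
\item By Lemma~\ref{lem:response}, the terms $v_l$ with $l\neq i$ and $f_k$ with $k\neq i$ contribute $\lesssim n^{-0.01}$ in total.
\item The component $f_i^a$ contributes $\lesssim n^{-0.01}$, because $\sqrt\kappa\leq Cn^{-1/2}$.
\item Since $J^*q=\sum_{k\in I}\pi_k^*(q_kg_k^\circ)$, Lemma~\ref{lem:response} and $JJ^*\succeq6\nu$ give
\[
|\pi_i\Phi(t,s)J^*q|\lesssim n^{0.49}\min\big(n^{-1/2},e^{-6\nu(t-s)}\big).
\]
The integral of this bound over $s$ is $\lesssim n^{-0.01}$.
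\end{itemize}
What remains is $\int_0^t\pi_i\Phi(t,s)\pi_i^*(0,v_i)\,ds$. The last bound of Lemma~\ref{lem:response} now gives \eqref{eq:decouple}. For $t\leq T$, the same argument applies directly to $\Delta=\Delta_1+\Delta_2$.
\end{proof}

We call example $i$ \emph{exposed} if it satisfies the following three conditions:
\begin{enumerate}
\item[(X1)] $S_i^{y_i}\leq-2(1+\gamma)$ and $S_i^{-y_i}\leq-2\gamma$;
\item[(X2)] $\max_jz_{ji}(0)\leq\eta$;
\item[(X3)] $\max_j\int_0^\infty|\ip{V_j^i(t)}{x_i}|\,dt\leq\eta$.
\end{enumerate}

\begin{lemma}\label{lem:count}
If $\lambda_0(\varepsilon,K)$ is small enough, then with high probability at least $n^{1-4\beta-5\gamma}$ examples are exposed.
\end{lemma}

\begin{proof}
Put $b=4\beta((1+\gamma)^2+\gamma^2)\leq4\beta+3\gamma$ and $b'=\eta^2\nu^2/2000\leq\gamma$. We choose $\lambda_0$ so that $2KQ(\eta/(2\lambda_0))\leq b'$.

\medskip\noindent\textbf{(i) Many examples satisfy (X1) and (X2).} Let $n_\pm$ be the class sizes. Take independent vectors $\tilde x_k\sim\mathcal N(0,I_d/d)$ and $m^\pm\sim\mathcal N(0,n_\pm I_d/d)$, and let $\tilde m^\pm$ be the class sums of the $\tilde x_k$. We may realize the inputs as
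\[
x_k=\tilde x_k+(m^{y_k}-\tilde m^{y_k})/n_{y_k}.
\]
Their class sums are then $m^\pm$. With high probability, uniformly in $j$ and $k$,
\[
S_k^\pm=\ip{\tilde x_k}{m^\pm}+o(1),\qquad z_{jk}(0)=\ip{\tilde x_k}{w_j(0)}+o(1).
\]
Also with high probability, $\|m^\pm\|^2=(1+o(1))n/2$ and $\|w_j(0)\|^2=(1+o(1))\lambda^2d$, and the cosines between these $p+2$ vectors are $O(n^{-1/2})$.

Condition on these $p+2$ vectors. Their scalar products with $\tilde x_k$ form Gaussian vectors which are independent over $k$. Their covariance lies between $(1-o(1))\Sigma$ and $(1+o(1))\Sigma$, where
\[
\Sigma=\operatorname{diag}\big(\tfrac n{2d},\tfrac n{2d},\lambda^2,\dots,\lambda^2\big).
\]
Their density is therefore at least $(1-o(1))^{p+2}=n^{-o(1)}$ times that of $\mathcal N(0,(1-o(1))\Sigma)$. So each of them satisfies the inequalities of (X1) and (X2), with the required $o(1)$ margin, with probability at least
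\[
n^{-b-o(1)}\big(1-Q(\eta/(2\lambda))\big)^p\geq n^{-b-b'-o(1)}.
\]
Since $1-b-b'\geq4\varepsilon-4\gamma>0$, a Chernoff bound gives at least $n^{1-b-b'-o(1)}$ such examples with high probability.

\medskip\noindent\textbf{(ii) Few of them violate (X3).} Fix $i$, and condition on everything except $x_i$. We may assume that \eqref{eq:V} holds and that the Gram matrix of $m_i^\pm$ is $\frac n2(I_2+o(1))$. These properties do not involve $x_i$, and they hold for all $i$ on our event.

Decompose $x_i=x^\parallel+x^\perp$ along the span of $m_i^\pm$ and its orthogonal complement. The two parts are independent. Condition (X1) depends only on $x^\parallel$ and has probability $n^{-b+o(1)}$.

If $|S_i^\pm|\leq3$, then $x^\parallel$ is a combination of $m_i^\pm$ with coefficients $O(1/n)$. By \eqref{eq:V}, it contributes $o(1)$ to (X3). Again by \eqref{eq:V}, the seminorm $x\mapsto\int_0^\infty|\ip{V_j^i}{x}|$ is $(5\sqrt n/\nu)$-Lipschitz, and its mean at $x^\perp$ is at most $5\sqrt\alpha/\nu=o(1)$. It exceeds this mean by $\eta/2$ with probability at most
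\[
\exp\Big(-\frac{\eta^2\nu^2d}{200n}\Big)\leq n^{-2b'}.
\]
Sum over $j$ and $i$. On our event, the expected number of examples satisfying (X1) but not (X3) is at most $n^{1-b-2b'+o(1)}$. By Markov's inequality, they are with high probability a vanishing fraction of those found in (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $i$ be exposed, and assume by symmetry that $y_i=1$. Then $i\in B$ and $\theta^{(i)}=\theta^I$, so
\[
z_{ji}^\circ(t)=z_{ji}(0)+\int_0^{\min(t,T)}\big(\varphi S_i^{s_j}-\psi S_i^{-s_j}+\ip{V_j^i}{x_i}\big).
\]
Define
\[
Y_j(t)=\min(z_{ji}(0),0)+G_{ii}\int_0^tv_{ji}+S_i^{s_j}\int_0^{\min(t,T)}\varphi .
\]
As long as $\int_0^t|v_i|\leq1$, the error in \eqref{eq:decouple} is $o(1)$ for each individual neuron, because $\sqrt p\,(C\alpha+n^{-1/200})\to0$. With (X2), (X3), (E3) and Lemma~\ref{lem:profile}, this gives
\begin{equation}\label{eq:Y}
\max_j|z_{ji}(t)-Y_j(t)|\leq2\eta+\tfrac32\lambda+o(1)\leq3\eta .
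\end{equation}

\medskip\noindent\textbf{(i) The example becomes extinct.} Let $t_0=\gamma/2$. On $[0,t_0]$, Lemma~\ref{lem:profile} gives $\varphi\geq\frac12(1-\gamma/3)$. As long as $\max_jY_j\leq\eta$ and $\int_0^t|v_i|\leq1$, we have $z_{ji}\leq4\eta$ for all $j$, and hence $|r_i-1|\leq5\eta$. By (X1),
\[
\dot Y_j\leq
\begin{cases}
1+6\eta-(1+\gamma)(1-\gamma/3)&\text{if }s_j=1,\\
-\gamma(1-\gamma/3)&\text{if }s_j=-1.
\end{cases}
\]
Both bounds are at most $-\gamma/2$. Since $Y_j(0)\leq0$ and $|v_i|\leq2$, the two provisional conditions persist up to $t_0$. We obtain
\[
\max_jY_j(t_0)\leq-\gamma^2/4=-5\eta,\qquad\int_0^{t_0}|v_i|\leq\gamma .
\]
By \eqref{eq:Y}, $z_{ji}(t_0)\leq-2\eta$ for every $j$.

\medskip\noindent\textbf{(ii) It stays extinct.} While the example is extinct, $v_i=0$ and every $Y_j$ is nonincreasing. So \eqref{eq:Y} remains valid and gives $z_{ji}\leq-2\eta$ for every $j$. By continuity, this holds for all $t\geq t_0$.

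\medskip\noindent\textbf{(iii) The limiting loss.} By Lemma~\ref{lem:count}, at least $n^{1-4\beta-5\gamma}$ examples are extinct at all times $t\geq1$. Each contributes $1/(2n)$ to the loss. By Proposition~\ref{prop:decouple}, the flow converges and
\[
\lim_{t\to\infty}L(\theta_t)\leq F(\theta_T)/n\lesssim n^{-4\beta+3\gamma}.
\]
Since $6\gamma\leq\varepsilon$, the theorem follows.
\end{proof}

\end{document}
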